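# Controlling a Nested Random Population is k-EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the population control problem of Bertrand et al. [1], a controller broadcasts actions to $n$ copies of a finite system and must bring them all to a target, whatever $n$ is. Suppose the copies are independent Markov decision processes and success is required with probability one. For this case Mascle, Shirmohammadi and Totzke [10] proved EXPTIME-hardness, Colcombet, Fijalkow and Ohlmann [5] proved decidability, and Gimbert, Mascle and Totzke [8] gave the matching upper bound.

We solve the problem for populations whose random moves are *correlated* in a nested way, as for genes within cells within cultures. The agents form an $n$-ary tree of height $k$, and each passes the outcome of its random move down to its children. The controller sees the whole tree but addresses only the root. We show that almost-sure control for every $n$ is $k$-EXPTIME-complete for each fixed $k\ge1$, and TOWER-complete when $k$ is part of the input. For $k\ge2$ we know of no earlier decidability result. If the shared noise comes from the rows and columns of a grid instead, the problem is undecidable.

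## 1 Definitions

**Nested Populations.** Let $\mathcal M=(Q,\Sigma,\delta,\rho)$ consist of finite sets of states and actions, a transition function $\delta:Q\times\Sigma\to\mathrm{Dist}(Q)$ and a *relay* $\rho:Q\to\Sigma$. It comes with initial states $s_0,\dots,s_k$ and a set of final states.

Trees are finite and unordered. In a tree of *height* $k$ the root has height $k$, and the children of a node of height $j$ have height $j-1$. Nodes of height $0$ have no children, and other nodes may be childless too. A *configuration* labels such a tree with states. It is *final* if all its labels are final.

In each round the controller picks an action, which the root performs. A node in state $q$ that performs $a$ moves to $q'$ with probability $\delta(q,a)(q')$, using fresh randomness. Its children then perform $\rho(q')$, still in the same round. The outcomes of positive probability are the *successors*.

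A configuration *can be synchronized* if some strategy, which sees the entire configuration, reaches a final one with probability one. The system $\mathcal M^{(n)}$ starts in the complete $n$-ary tree of height $k$, with $s_j$ on the nodes of height $j$. The problem NestedControl($k$) asks whether this configuration can be synchronized for every $n$. The problem of [5, 8, 10] is the case $k=1$ with a root that merely repeats the controller's action.

**Types.** Write $\gamma\le\gamma'$ if $\gamma$ arises from $\gamma'$ by deleting proper subtrees. Fix a finite set of labels. A *type* of height $0$ is a label, and denotes the one-node tree with that label.

A type of height $j>0$ is a pair $\tau=(\lambda,\mathbf x)$. Here $\lambda$ is a label, and $\mathbf x$ gives *capacities* in $\mathbb N\cup\{\omega\}$ to finitely many types of height $j-1$. The set $[\![\tau]\!]$ contains the trees with root label $\lambda$ whose child subtrees can be assigned types containing them, using each $\sigma$ at most $\mathbf x(\sigma)$ times. Each unit of finite capacity is called an *individual*.

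The *$m$-instance* $\tau[m]$ has $\mathbf x(\sigma)$ copies of $\sigma[m]$ below its root, where $\omega$ is read as $m$. The set $[\![\tau]\!]$ is the downward closure of the chain $\tau[1]\le\tau[2]\le\cdots$. So if it is included in a finite union of downward-closed sets, it is included in one of them.

Iterating the description of ideals of multisets gives the following.

**Proposition 1** ([6]). *Every downward-closed set of trees of a fixed height, over a finite set of labels, is a finite union of sets $[\![\tau]\!]$.*

**Arenas.** A *commit* is a pair $(\gamma,a)$ of a configuration and some $a\in\Sigma\cup\{\mathtt{stop}\}$. A set $D$ of commits is an *arena* if it is

- *closed*: every successor of a commit in $D$ with $a\ne\mathtt{stop}$ occurs in $D$; and
- *live*: from every configuration occurring in $D$, some path of commits in $D$ ends in a stop commit.

An arena is *winning* if all its stop commits have final configurations.

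Only finitely many configurations are reachable from a given one. By the usual analysis of finite MDPs [11], a configuration can therefore be synchronized iff it occurs in a winning arena, and it suffices to follow shortest paths to stop commits. Unions of arenas are arenas. So are downward closures, since the moves of a node depend only on its ancestors.

**Semigroups.** In a finite semigroup, write $f<_{\mathcal J}e$ if the two-sided ideal generated by $f$ is strictly included in that of $e$. We use the standard fact that if $e$ is idempotent and $f=efe$, then $f<_{\mathcal J}e$ or some power of $f$ equals $e$.

**Proposition 2** ([13]). *For every finite semigroup $S$ there is a number $H$ such that every non-empty word over $S$ has a parse tree of depth at most $H$ in which each inner node has either two children, or children that all evaluate to the same idempotent.*

**Proposition 3** ([9]). *In the monoid of Boolean $m\times m$ matrices, a $<_{\mathcal J}$-chain of idempotents has at most $m^2+1$ elements.*

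## 2 The Reduction

Let $N_0$ be given in unary and put $N_j=2^{N_{j-1}}$. Take an alternating Turing machine $\mathcal T$ that starts on a blank tape, halts on all branches and uses at most $N_{k-1}$ cells. Acceptance for such machines is $k$-EXPTIME-hard [3].

We take three ideas from [10]: a population can store a binary counter, the controller can wait for a convenient random outcome, and chance can replace the opponent in a game of bounded length. We stack the counters in the manner of Stockmeyer [15]. The obstacle is that a node cannot read its children. It will instead guess what they store, and they will punish a wrong guess.

**Control.** The root keeps the current position in the program described below. Every node passes on the controller's action together with its own flags. A node *objects* by moving to a non-final sink. The root objects to any action that the program does not allow.

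**Numbers.** Each node of height $j<k$ *holds* a number modulo $N_j$. It is *active* if that number is $0$, and it keeps a flag for this. For $j=0$ the number is part of the state. For $j>0$, bit $i$ of the number is stored in the states of all children that hold $-i$.

We define a procedure $\mathrm{Init}_j$, which gives every node of height $j$ a random number, and a procedure $\mathrm{Add}_j(\pm1)$, which changes all these numbers by $\pm1$. For $j=0$ both are single actions.

**Scanning.** For $0<j<k$ both procedures are *scans*. A scan first marks exactly the active nodes of height $j-1$. It then repeats a body, followed by $\mathrm{Add}_{j-1}(+1)$, followed by the controller's choice of `again` or `exit`. A marked node objects to `again` if it is active, and to `exit` if it is not.

If a marked node exists, this forces exactly $N_{j-1}$ iterations. They activate the bits in order and restore the numbers of height $j-1$. The two bodies are as follows.

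- In $\mathrm{Init}_j$ the body is one action. Each node of height $j$ draws a random bit, which its active children store.
- In $\mathrm{Add}_j(\pm1)$ the body is $\mathtt{wait}^+\,\mathtt{update}$. On `wait`, each node of height $j$ draws a fresh random guess in $\{0,1\}$. On `update`, an active child objects if its bit differs from its parent's guess. The parent computes the new bit and carry from its guess, and its active children store the new bit.

At the end of a scan, a node of height $j$ is active iff all bits it wrote were $0$.

**Machine.** The program runs $\mathrm{Init}_0,\dots,\mathrm{Init}_{k-1}$ and then simulates $\mathcal T$. Each child of the root stores a tape symbol, and the active ones are under the head.

In each step the controller announces the symbol read, and the active children object if it is wrong. A transition is then chosen, by the controller in an existential state and at random by the root in a universal one. The active children store the new symbol, and $\mathrm{Add}_{k-1}(\pm1)$ moves the head. In an accepting state, the action `end` takes every node that has not objected to the only final state.

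The call stack is determined by the outermost procedure and the current instruction. Hence $\mathcal M$ has size polynomial in $|\mathcal T|$, $N_0$ and $k$.

**Lemma 4.** *$\mathcal M^{(n)}$ can be synchronized for all $n$ iff $\mathcal T$ accepts.*

*Proof.* Suppose $\mathcal T$ accepts. The controller sees all draws, so she knows the number each node should hold, even if some of its bits are stored by no child. She runs every scan for the intended number of iterations. Before each `update` she waits until all guesses are right, which almost surely happens. She follows an accepting strategy for $\mathcal T$, and nobody objects.

Conversely, take an almost surely winning strategy for $n=N_{k-1}$. None of its plays contains an objection, and each finite play can be continued to `end`. Call height $j$ *complete* if every node of height $j+1$ has children holding all $N_j$ numbers.

If the heights below $j$ are complete, then $\mathrm{Init}_j$ and $\mathrm{Add}_j$ are executed faithfully. This follows by induction on $j$, because marked nodes exist and every guess is checked by an active child. The draws in $\mathrm{Init}_j$ cannot be repeated, so with positive probability all heights below $k$ become complete. From then on $\mathcal T$ is simulated faithfully and every universal choice has positive probability. Hence $\mathcal T$ accepts. ∎

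## 3 Packing Runs

The upper bound follows the outline of [8]: show that arenas with few individuals suffice, and test liveness by solving a flow problem. For $k=1$ both steps rely on exchanging agents that are in the same state. Two subtrees of the same type cannot be exchanged so freely. They may differ in size, or be at different stages of moving their own children through a bottleneck.

We therefore describe a subtree by an automaton with counters, and show how to route many runs of it at once. The automata are the S-automata of [2, 4]. The factorization technique goes back to [14], and our loops adapt the iteration of flows in [7].

**Counter Automata.** A *counter automaton* $\mathcal A$ is a nondeterministic finite automaton with $c$ counters, initially zero. A transition may increment each counter and may then *check* it, which resets it. The *value* of a run is the least number checked, or $\infty$ if there is none. Let $\mathcal A_s(u)$ be the supremum of the values of accepting runs on $u$ from state $s$, where $\sup\emptyset=0$.

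**Profiles.** Fix a threshold $M\ge2$. The checks of a counter cut a run into *blocks*. A block has weight $0$ if it contains no increment, $\omega$ if it contains at least $M$, and $1$ otherwise. The *$M$-profile* $\mathrm{pr}_M(x)$ of a run $x$ records its first and last state and, for each counter,

- the weight of the only block, if there is no check;
- otherwise a triple: the weight of the first block, the least weight of an inner block ($\omega$ if there is none), and the weight of the last block.

Let $F$ be the set of all possible profiles, and put $\|\mathcal A\|=|F|$. This is $30^c$ times the square of the number of states.

Profiles with the same states and the same checked counters are ordered componentwise. Profiles with matching states are multiplied like runs, the two adjacent blocks fusing into a block of the larger weight. This product is associative and monotone, and

$$\mathrm{pr}_{2M}(xy)\ \le\ \mathrm{pr}_M(x)\,\mathrm{pr}_M(y)\ \le\ \mathrm{pr}_M(xy).\tag{1}$$

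For an idempotent $e$, obtain $e^\sharp$ by raising the weight $1$ to $\omega$ for every unchecked counter. Then $e^\sharp$ is idempotent and $ee^\sharp e=e^\sharp$, so $e^\sharp=e$ or $e^\sharp<_{\mathcal J}e$. (Undefined products are represented by an added zero.) Two facts follow directly from the definition.

- A concatenation of runs with $M$-profiles $\le e$ has $M$-profile $\le e^\sharp$.
- A concatenation of at least $M$ runs with $M$-profiles $\ge e$ has $M$-profile $\ge e^\sharp$.

A profile is *accepting* if its last state is accepting and all its triples have the form $(\omega,\omega,\cdot)$. Thus a run is accepting with value at least $M$ iff its $M$-profile is accepting. A set $A\subseteq F$ *$M$-bounds* a run $x$ if $\mathrm{pr}_M(x)\le f$ for some $f\in A$.

**Lemma 5.** *Let $S$ be a finite semigroup. Suppose that intervals of a word carry labels from $S$ at levels $0,1,\dots$, possibly several or none, and that labels persist to higher levels. Assume the following.*

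- *(a) Every position has a label at level $0$.*
- *(b) If adjacent intervals have labels $s,t$ at level $h$, their union has label $st$ at level $h+1$.*
- *(c) If consecutive intervals have the same idempotent label $e$ at level $h$, then at level $h+1$ either their union has label $e$, or the union of some consecutive ones among them has a label $<_{\mathcal J}e$.*

*Then the whole word has a label at a level that depends only on $S$.*

*Proof.* Call the size of the ideal generated by an element its *rank*. We maintain a division of the word into *pieces* with labels of rank at most $r$, followed by a remainder that is empty or labelled. All these labels are at level $h$. Initially $r=|S|$ and $h=0$.

A sequence of consecutive pieces is *low* if the union of some consecutive ones among them has a label of rank below $r$ at level $h+H$. A sequence that is not low has a label at level $h+H$. To see this, apply (b) and (c) along the tree of Proposition 2; the second outcome of (c) cannot occur.

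A shortest low prefix ends with an interval labelled with rank below $r$, and what precedes that interval is not low. So this prefix has a label of rank below $r$ at level $h+H+1$. Cut off such prefixes repeatedly as the new pieces, and merge what is left into the remainder. This lowers $r$ by one and raises $h$ by $H+1$. When $r=0$, the remainder is the whole word. ∎

**Lemma 6.** *There is a number $\kappa$, depending only on $\mathcal A$, with the following property. If $E\subseteq F$ is closed under products and $\sharp$, and $M$-bounds each of $x_1,\dots,x_p$, then it $\kappa M$-bounds the run $x_1\cdots x_p$.*

*Proof.* Label a factor $x_i\cdots x_j$ by $f$ at level $h$ if $f\in E$ and the $2^hM$-profile of the factor is at most $f$. Apply Lemma 5, using (1) for (b) and the label $e^\sharp$ for (c). ∎

In particular, $\mathcal A_s$ is unbounded iff the profiles of the transitions generate, under products and $\sharp$, an accepting profile from $s$. This can be tested in time polynomial in $\|\mathcal A\|$ and the size of the alphabet.

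**Plans.** Suppose that at each position $1,\dots,\ell$ some letters are declared *free*. Think of a free letter as available to any number of runs. We define *plans* for intervals, each with a *result* contained in $F$.

- A position is a plan. Its result is the set of profiles of the transitions on its free letters.
- Plans for adjacent intervals can be concatenated. Their results are multiplied elementwise.
- A *loop* consists of consecutive plans $P_0,\dots,P_{p+1}$ with the same idempotent result $E$, *marks* on some of $P_1,\dots,P_p$, and a profile $z$ with $EzE\not\subseteq E$. Either $z=e^\sharp$ for an idempotent $e\in E$, or each marked plan comes with a *solo*, which is a run over its interval that may read any letters. The result of the loop is $E'=E\cup EzE$.

A plan has *strength* $\nu\ge2$ if every loop has at least $\nu$ marks and all its solos have $\nu$-profile at least its $z$.

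Represent $A\subseteq F$ by the relation $\{(f,fg):g\in A\}$. This embeds results into the Boolean $|F|\times|F|$ matrices. For a loop we have $E'=EE'E$. No power of $E'$ equals $E$, because every power contains $E'\supsetneq E$. Hence $E'<_{\mathcal J}E$.

The idempotents of nested loops therefore form a $<_{\mathcal J}$-chain. By Proposition 3, loops nest to depth at most
$$d=\|\mathcal A\|^2+1 .$$
In particular, at most $d$ solos cover any position.

**Lemma 7.** *Let $f_1,\dots,f_n$ belong to the result of a plan of strength $\nu\ge n$. Then there are runs $x_1,\dots,x_n$ over its interval with $\mathrm{pr}_\nu(x_i)\ge f_i$ such that, at each position, those that read a non-free letter follow distinct solos.*

*Proof.* We use induction on the plan. Positions are immediate, and concatenation follows from (1). In a loop we distribute each $f_i$ over $P_0,\dots,P_{p+1}$.

- If $f_i\in E$, factor it using $E=E^{p+2}$.
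- If $f_i=ge^\sharp g'$, use $g,e,\dots,e,g'$.
- If $f_i=gzg'$ and the loop has solos, reserve a marked plan $P_t$ for $i$ alone. The run follows the solo there. Before and after it, factor $g\in E^t$ and $g'\in E^{p+1-t}$.

Apply the induction hypothesis to each $P_t$, for the runs that do not follow its solo, and concatenate. ∎

Conversely, every family of runs that makes sparing use of non-free letters is captured by a plan.

**Lemma 8.** *For all $\nu\ge2$ and $L$ there is a number $M$, independent of $\ell$, with the following property. Take any family of runs over $1,\dots,\ell$, of which at most $L$ read a non-free letter at each position. Then there is a plan of strength $\nu$ whose result $M$-bounds all but at most $M$ of the runs. Its solos are segments of the given runs, and overlapping solos come from different runs.*

*Proof.* Say that $A$ *$M$-covers* an interval if it $M$-bounds the restrictions to that interval of all but at most $M$ runs. Put $\mu=\nu+d$ and $M_0=\max(\nu,L)$. We define $M_{h+1}\ge2M_h$ below.

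Give an interval the label $A$ at level $h$ if $A$ $M_h$-covers it and is the result of a plan for it. We require that this plan has strength $\nu$, that every loop has at least $\mu$ marks, and that the solos of each loop are segments of pairwise different given runs. Conditions (a) and (b) of Lemma 5 hold, by (1).

For (c), take consecutive *pieces* with the idempotent label $E$ at level $h$. Write $M=M_h$ and put
$$M'=\max\big(2^{\mu+2}M,\ 4\kappa M,\ 2M+2M\mu|F|\big),\qquad M_{h+1}=2M'.$$
If $E$ $M'$-covers the union of the pieces, the union has label $E$. Otherwise let $I$ be the shortest prefix of pieces that $E$ does not $M'$-cover. By (1), $I$ has at least $\mu+2$ pieces and $E$ still $2M'$-covers it. It remains to arrange the pieces of $I$ into a loop, since its result $E'\supseteq E$ is then a label with $E'<_{\mathcal J}E$.

If $e^\sharp\notin E$ for some idempotent $e\in E$, take $z=e^\sharp$ and mark all inner pieces. So assume that $E$ is closed under $\sharp$.

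Call a piece *regular* for a run if $E$ $M$-bounds the run on that piece. Ignore the at most $2M$ runs for which the first or last piece of $I$ is irregular. Cut every other run between any two consecutive regular pieces. Each part is either one regular piece, or a non-empty *core* between two regular pieces. A piece lies in a core of at most $2M$ runs, since it or the next piece is irregular for each such run.

Suppose all cores of a run have $M$-profiles $z$ with $EzE\subseteq E$. Then $E$ $4M$-bounds all its parts, and by Lemma 6 it $M'$-bounds the run on $I$. Since $I$ is not $M'$-covered, more than $2M\mu|F|$ runs must have a core with $EzE\not\subseteq E$.

Choose one such core from each of these runs. More than $2M\mu$ of them share a profile $z$. They are intervals with overlap at most $2M$, so $\mu$ of them are pairwise disjoint. Concatenate the plans within each of these $\mu$ cores, mark the concatenation, and take the core as its solo. This is the required loop.

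Lemma 5 now gives a plan for the whole word. Going through its loops from the outside in, remove the mark and solo wherever the solo comes from the same run as an enclosing solo. Each loop loses fewer than $d$ marks. ∎

**Flows.** A *step* is a tree labelled by $Q\times Q$, that is, a pair of configurations on the same nodes. Let $\tau$ be a type over $Q$, and let $u=u_1\cdots u_\ell$ be a non-empty word of types over $Q\times Q$ of the same height. Define $\mathrm{flow}(\tau,u)$ as the supremum of all $m$ for which there are $\tau[m]=\gamma_0,\gamma_1,\dots,\gamma_\ell$ with $(\gamma_{t-1},\gamma_t)\in[\![u_t]\!]$ for all $t$.

For functions on words, write $f\approx g$ if for every $m$ there is an $n$ such that $f(u)\ge n$ implies $g(u)\ge m$, and vice versa.

We define *small* types together with the automata $\mathcal A^j$ of the next lemma. Let $T_j$ and $\Delta_j$ be the sets of small types of height $j$ over $Q$ and over $Q\times Q$. All types of height $0$ are small. A type of height $j>0$ is small if it gives positive capacity only to small types, and its number of individuals is at most
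$$K_j=|T_{j-1}|\cdot\big(\|\mathcal A^{j-1}\|^2+1\big).$$

**Lemma 9.** *There is a counter automaton $\mathcal A^j$ over $\Delta_j$, with a state for each $\tau\in T_j$, such that $\mathcal A^j_\tau\approx\mathrm{flow}(\tau,\cdot)$. The numbers $|T_j|$, $|\Delta_j|$ and $\|\mathcal A^j\|$, and the time needed to build $\mathcal A^j$, are at most $j$-fold exponential in $|\mathcal M|$.*

*Proof.* The automaton $\mathcal A^0$ has states $Q$, all accepting, and moves from $q$ to $q'$ on the letter $(q,q')$.

For $j>0$, let $\tau=(q,\mathbf x)$. Declare a letter of $\Delta_{j-1}$ free at $t$ if it has capacity $\omega$ in $u_t$. A family of words over $\Delta_{j-1}$ *respects* $u$ if its letters at each position $t$ stay within the capacities of $u_t$. For $m\ge1$, we have $\mathrm{flow}(\tau,u)\ge m$ iff

- the root labels of $u$ form a path from $q$, and
- the children of $\tau[m]$ can be given words that respect $u$ and have flow at least $m$ from the children's types.

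By induction, and up to $\approx$, we may ask for accepting runs of $\mathcal A^{j-1}$ of value at least $m$ instead of such words.

The automaton $\mathcal A^j$ checks the root labels and simulates one accepting run of $\mathcal A^{j-1}$ for each individual of $\mathbf x$, on separate counters. It also guesses a plan whose result contains an accepting profile from every $\sigma$ with $\mathbf x(\sigma)=\omega$. It verifies that the solos and the individuals' runs together respect $u$.

The plan is parsed with a stack of depth at most $d$, kept in the state. An entry stores $E$, $z$ and the result of the part read so far. One counter per entry counts the marks and is checked when the loop closes.

Each solo is simulated on counters of its own. The automaton guesses which of its blocks have weight $\omega$, counts increments only in those, and checks at the end of each of them. It computes the corresponding profile in its state and compares it with $z$. So runs of $\mathcal A^j$ of value at least $\nu$ correspond to plans of strength $\nu$, together with runs of value at least $\nu$ for the individuals.

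Lemma 7 shows that a large value implies a large flow. Conversely, suppose the flow is large. Apply Lemma 8 with $L=K_j$ to the runs of the children that are not individuals. For each $\sigma$ of capacity $\omega$, more than $M$ of these runs start in $\sigma$ and are accepting with value at least $M$. So the result of the plan contains an accepting profile from $\sigma$. Overlapping solos come from different children, so the capacities are respected.

Finally, put $n_j=|T_j|+|\Delta_j|+\|\mathcal A^j\|$. The number $K_j$, the number of counters of $\mathcal A^j$, and the number of bits in one of its states are polynomial in $n_{j-1}$. Hence $n_j\le2^{\mathrm{poly}(n_{j-1})}$, and the same bound holds for the time of the construction. ∎

For $\tau=(q,\mathbf x)\in T_j$ and $a\in\Sigma$, define $\mathrm{Steps}(\tau,a)\subseteq\Delta_j$ recursively. Its members are the types $((q,q'),\mathbf y)$ with $\delta(q,a)(q')>0$ in which $\mathbf y$

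- gives capacity $\omega$ to all of $\mathrm{Steps}(\sigma,\rho(q'))$ whenever $\mathbf x(\sigma)=\omega$, and
- adds one member of $\mathrm{Steps}(\sigma,\rho(q'))$ for each individual of type $\sigma$.

At height $0$ only the pair $(q,q')$ remains. Together these types denote exactly the possible steps from $[\![\tau]\!]$ under $a$.

## 4 Small Arenas

We now show that small types suffice to describe a winning arena, treating one node at a time. As in [8], the controller tries a lucky path with few individuals and, after a deviation, returns them to the crowd. The use of imaginary agents and the exchange of twins also come from there. The new difficulty is that the arena must remain a union of whole types in every other part of the tree.

**Boxes.** Fix $j\ge1$, and write $T=T_{j-1}$ and $d=\|\mathcal A^{j-1}\|^2+1$. Fix the nodes of height at least $j$, one node $v$ of height $j$, and finitely many *tagged* children of $v$. The *context* of a configuration is everything except the subtrees of the untagged children of $v$.

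A *frame* $C$ describes a set of contexts. It gives a state to $v$ and to each node of height above $j$, a type to each other node of height $j$, and a type in $T$ to each tagged child.

A *box* $(C,\mathbf x,a)$, with $\mathbf x\in(\mathbb N\cup\{\omega\})^T$, is the set of commits $(\gamma,a)$ whose context fits $C$ and whose untagged children fit the capacities $\mathbf x$. Lowering capacities gives a *sub-box*. A box is *pure* if it has no individuals, and its *pure part* is obtained by removing them all.

In Lemmas 10 to 12, arenas are finite sets of boxes, and $L$ is the largest number of individuals in a box of the arena $\mathcal B$ at hand. The *width* of $\mathcal B$ is the largest number of non-zero capacities in a non-stop box.

An arena $\mathcal B'$ *refines* $\mathcal B$ if

- every box of $\mathcal B'$ is a sub-box of one in $\mathcal B$, and
- the pure part of every box of $\mathcal B$ is a sub-box of one in $\mathcal B'$.

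Refinement is transitive and does not increase the width.

**Lemma 10.** *Every arena $\mathcal B$ has a refinement whose stop boxes are pure.*

*Proof.* An *$n$-layout* is a box of $\mathcal B$ together with types for $n$ numbered untagged children, within the capacities. It denotes the corresponding commits. It is *pure* if it uses only capacities $\omega$, and *forbidden* if it is an impure stop layout.

Start with the finitely many $n$-layouts that are not forbidden. Repeatedly remove one that contains

1. a non-stop commit with a successor in no remaining layout, or
2. a configuration with no path to a stop commit through the remaining layouts.

What survives is the largest set of non-forbidden $n$-layouts that forms an arena. Permuting or dropping children maps such sets to such sets. So for each box, the type counts of the survivors, over all $n$, form a downward-closed subset of $\mathbb N^T$. By Dickson's lemma the survivors make up finitely many sub-boxes. It remains to show that every pure layout survives.

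Suppose the pure $n$-layout $\pi$ is removed. Give the forbidden layouts rank $0$, the removed ones ranks $1,\dots,R$ in order of removal, and the survivors rank $\infty$. A witness for (1) or (2) remains one when it is enlarged within its layout. We may therefore fix $m$ such that each removal is witnessed by the $m$-instance of the layout.

For any $N$, consider a play with $N$ groups of $n$ children, each group typed as in $\pi$. This is an $Nn$-layout, because $\pi$ is pure, and we select it in the first round. In each later round, select a layout that begins a shortest path in $\mathcal B$ from the current configuration to a stop commit. Whenever a layout is selected *for the first time*, add nodes so that the configuration stays in the layout and contains its $m$-instance. Then play the action of the layout. Nodes are added only finitely often, so the play stops almost surely.

Fix a group, restrict all selected layouts to it, and let $X$ be the least rank that occurs. For $1\le r\le R$, consider the first occurrence of rank $r$. The full layout is new at that moment, so the configuration contains the witness for rank $r$.

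- In case (1), the nodes of the witness move to the offending successor with probability at least some $p>0$ that is independent of $N$. The next rank is then below $r$.
- In case (2), the rest of the play, restricted to the witness, is almost surely a path to a stop commit. It must meet a rank below $r$.

Hence $\Pr(X<r)\ge p\Pr(X\le r)$. Since $X\le R$ always holds, $\Pr(X=0)\ge p^R$.

But $X=0$ means that the group uses a finite capacity in the last box, which at most $L$ groups can do. So $Np^R\le L$ for every $N$, a contradiction. ∎

Call a box *basic* if it arises from a box of $\mathcal B$ by removing all but at most $d$ individuals.

**Lemma 11.** *Every successor of a commit in a basic non-stop box lies in a basic box. From every configuration in the pure part of a box, some path through basic boxes ends in a stop commit.*

*Proof.* For the first claim, give every child that uses a capacity $\omega$ another $L+1$ copies, and let them move as it does. The enlarged successor lies in a box of $\mathcal B$. There one of the copies uses a capacity $\omega$, so the original can use it too. At most $d$ children are left.

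For the second claim, let $G$ be the set of types of capacity $\omega$ in the box. Keep the context, and take as untagged children $N$ copies of $\sigma[N]$ for each $\sigma\in G$. This configuration has a path in $\mathcal B$ through boxes $(C_t,\mathbf x_t,a_t)$, $1\le t\le\ell$, the last of which is a stop box. Append one arbitrary move, and let $b_t$ be the action that $v$ passes on in round $t$.

Declare free at $t$ the letters in $\mathrm{Steps}(\sigma,b_t)$ for all $\sigma$ with $\mathbf x_t(\sigma)=\omega$. A child that is assigned type $\sigma$ in round $t$ moves according to a letter of $\mathrm{Steps}(\sigma,b_t)$. So every child reads a word of flow at least $N$, and at most $L$ children read a non-free letter at a time.

Given $m$, take $N$ large and apply Lemmas 9, 8, 7 and again 9. We obtain, for each $\sigma\in G$, $m$ words of flow at least $m$ from $\sigma$. At each position at most $d$ of these words have a non-free letter, and those copy distinct original children.

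Let copies of $\sigma[m]$ follow these words while the context moves as before. This is a legal path. In round $t$, a child reading a free letter has a type of capacity $\omega$, and the others can take the places of the children they copy. So the path stays in basic boxes. For large $m$, its first configuration contains the given one. ∎

**Lemma 12.** *Every arena $\mathcal B$ of width at most $r$ has a refinement with pure stop boxes and at most $rd$ individuals per box.*

*Proof.* We use induction on $r$, for all sets of tagged children at once. By Lemma 10 we may assume that the stop boxes of $\mathcal B$ are pure. This settles $r=0$, so let $r>0$.

*Construction.* For $1\le i\le L+1$, define $\mathcal B_i$ by tagging $i$ more children. For every box $(C,\mathbf x,a)$ of $\mathcal B$ and all types $\sigma_1,\dots,\sigma_i$ that together fit $\mathbf x$, add these types to the frame and subtract them from $\mathbf x$. Call the new box

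- *finished* if $a=\mathtt{stop}$ or some $\sigma_l$ has capacity $\omega$;
- *crowded* if it is not finished and some $\sigma_l$ has capacity left.

Turn the finished and crowded boxes into stop boxes. Then $\mathcal B_i$ is an arena. Its width is at most $r-1$, since every other box has used up the capacity of $\sigma_1$. Let $\mathcal B_i'$ be the refinement given by the induction hypothesis.

A *derived* box arises from a non-stop box of some $\mathcal B_i'$ by turning at most $d$ of the newly tagged children into individuals and deleting the other newly tagged children. Let $\mathcal B^*$ consist of the basic and the derived boxes. These are sub-boxes of boxes of $\mathcal B$ with at most $rd$ individuals. They include all pure parts, and the stop boxes among them are pure. We show that $\mathcal B^*$ is an arena.

*Closure.* Lemma 11 deals with basic boxes. For a commit in a derived box, restore the deleted children and move in $\mathcal B_i'$. If the move ends in a non-stop box, our successor lies in a derived box. If it ends in a stop box, that box is pure, so our successor lies in a basic box. In the same way, liveness of $\mathcal B_i'$ gives a path from every configuration in a derived box to a basic box.

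*Liveness.* Call a configuration with $i$ new tags *clean* if it lies in the pure part of a box of $\mathcal B_i$, and *done* if that box can be chosen finished. We claim that every clean configuration has a path to a done one, whose commits arise from non-stop boxes of arenas $\mathcal B'_{i'}$ with $i'\ge i$ by renaming and deleting newly tagged children.

The claim is proved by downward induction on $i$. For $i=L+1$ every box is finished. For smaller $i$, a clean configuration occurs in $\mathcal B_i'$, so follow a path of $\mathcal B_i'$ to a stop box. That box is pure. Hence we are done, or we are in the pure part of a crowded box.

In the second case, the type of some newly tagged child $t$ has capacity left. Add an identical copy $t'$ of $t$ and tag it. The configuration is now clean with $i+1$ new tags, so by induction it has a path to a done one. Since $t$ and $t'$ start out identical, their trajectories can be exchanged. We may therefore assume that the last box is finished for a reason other than $t'$. Deleting $t'$ proves the claim.

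Now take a configuration in a basic box in which $i$ children use finite capacities, $1\le i\le d$. Tag these children and apply the claim. This gives a path through derived boxes to a basic box in which fewer than $i$ children use finite capacities. (If the box is finished because $a=\mathtt{stop}$, none does.) Repeat until a pure part is reached, and conclude by Lemma 11. ∎

Let $\iota_0=s_0$, and let $\iota_j$ have label $s_j$ and capacity $\omega$ for $\iota_{j-1}$ only. Then $\mathcal M^{(n)}$ starts in $\iota_k[n]$.

**Lemma 13.** *If $\mathcal M^{(n)}$ can be synchronized for all $n$, then all of $[\![\iota_k]\!]$ occurs in a winning arena that is a union of sets $[\![\tau]\!]\times\{a\}$ with $\tau\in T_k$.*

*Proof.* We show by induction on $j$ that there is a winning arena in which all of $[\![\iota_k]\!]$ occurs, given by finitely many types whose subtypes of height at most $j$ are small. For $j=0$, apply Proposition 1 to the largest winning arena.

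For $j>0$, fix $n$ and the nodes of height at least $j$ in the complete $n$-ary tree. The commits of the previous arena that have exactly these upper nodes form a winning arena. It is a finite union of *products*, each of which specifies an action, states for the nodes of height above $j$, and types for the nodes of height $j$.

Treat the nodes $v$ of height $j$ in turn. Read the products as boxes for $v$ and apply Lemma 12 with $r=|T_{j-1}|$. The types of $v$ become small, and no new frames appear. The initial product, which has type $\iota_j$ at all nodes of height $j$, remains covered. Indeed it is included in a single box, and it allows arbitrarily many copies of each child of $v$, so it is included in the pure part of that box.

Take the union of the resulting arenas over all $n$, and close it downwards. Each product is a tree of height $k-j$ over a finite set of labels, namely states, actions and members of $T_j$. Proposition 1, applied to the downward closure of these trees, gives the required finite description. ∎

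## 5 The Algorithm

**Lemma 14.** *NestedControl($k$) can be decided in $k$-fold exponential time.*

*Proof.* Let $Y$ initially contain all pairs in $T_k\times\Sigma$, and all pairs $(\tau,\mathtt{stop})$ with $\tau\in T_k$ such that $[\![\tau]\!]$ contains only final configurations. Fix any $a_0\in\Sigma$.

Let $U_Y$ be the language of words made of letters from sets $\mathrm{Steps}(\tau,a)$ with $(\tau,a)\in Y$ and $a\in\Sigma$, followed by one letter from some $\mathrm{Steps}(\tau,a_0)$ with $(\tau,\mathtt{stop})\in Y$. The last letter only serves to test that a stop commit has been reached.

Repeatedly remove a pair $(\tau,a)$ from $Y$ if

1. $a\ne\mathtt{stop}$, and the projection of some member of $\mathrm{Steps}(\tau,a)$ to its second components is included in no type occurring in $Y$; or
2. $\mathrm{flow}(\tau,\cdot)$ is bounded on $U_Y$.

These conditions say exactly that closure or liveness fails for the pair. What remains is therefore the largest winning arena made of small types. By Lemma 13, the instance is positive iff $[\![\iota_k]\!]$ is included in a remaining type.

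By Lemma 9, condition (2) is a boundedness question for the product of $\mathcal A^k$ with a two-state automaton for $U_Y$. It is answered by the test following Lemma 6.

Inclusion of types is decided bottom-up. The labels must agree, and every subtype of capacity $\omega$ must be included in one of capacity $\omega$. The individuals that are not included in such a subtype must be matched to distinct individuals that include them.

All of this takes time polynomial in $|\mathcal M|$ and the bounds of Lemma 9. ∎

Lemmas 4 and 14 give the main result. Both constructions are uniform in $k$: the reduction is polynomial, and the running time of the algorithm is a tower of exponentials of height $O(k)$. For the class TOWER see [12].

**Theorem 15.** *For every fixed $k\ge1$, NestedControl($k$) is $k$-EXPTIME-complete. With $k$ as part of the input, the problem is TOWER-complete under elementary reductions.*

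## 6 Crossed Populations

Finally, we show that decidability fails when two sources of shared noise overlap without being nested. A *crossed population* of size $n$ has a root whose children are $n$ *rows* and $n$ *columns*. For each row and column it also has a *cell*, which performs an action determined by the new states of both. Each of the four kinds of node has its own initial state. CrossedControl asks whether this system can be synchronized for every $n$.

Take a deterministic counter machine that starts with all counters zero and tests for zero before each decrement. By adding a step counter, we may assume that its counters are unbounded iff it does not halt. The root runs the following program.

**Numbering.** The controller plays `tick` repeatedly. At each tick, every row or column that has not yet stopped does so with probability $1/2$. Its *number* is the count of earlier ticks, and it remembers only whether this is $0$. A cell records whether it is an *equality cell*, whose row and column have the same number, or a *successor cell*, whose column has a number greater by one. Rows and columns that have not stopped object to ending this phase.

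**Counting.** Every row has a flag for each counter, meant to be set iff the row's number is the counter's value. Initially the rows numbered $0$ are flagged. Every column has one auxiliary flag. An increment has two stages.

1. The columns redraw their flags at random until the controller confirms. Then a successor cell objects if its row and column flags differ, and a flagged column numbered $0$ objects.
2. The rows redraw their flags for this counter until she confirms. Then an equality cell objects if its two flags differ.

A decrement uses equality cells in the first stage and successor cells in the second, with no condition on columns numbered $0$. The controller announces the outcome of each zero test, and rows numbered $0$ object if it contradicts their flag.

**End.** Between instructions, the controller may name a counter and play `end`. Rows flagged for that counter object. All nodes that have not objected move to the only final state.

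**Theorem 16.** *CrossedControl is undecidable.*

*Proof.* Suppose the counters are unbounded. The controller always waits for the intended flags, and plays `end` once some counter exceeds the numbers of all rows. This wins almost surely for every $n$.

Suppose they are bounded by $B$, and let $n=B+2$. With positive probability, the rows and the columns each receive the numbers $0,\dots,n-1$. As long as nobody objects, every instruction then preserves the following invariant: for each counter, the least flagged row exists and its number is the counter's value. So all zero tests are answered correctly, and `end` always meets an objection. ∎
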